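\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\quiver}{\mathscr{Q}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\red}{^{\mathrm{red}}}
\newcommand{\Par}{\mathsf{Param}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\id}{\mathrm{Id}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
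\theoremstyle{definition}
\newtheorem{rmk}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Compression and training of quiver neural networks]{A short proof of the compression and training theorems for quiver neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ganev and Walters proved that QR compression of a quiver neural network with rescaling activations is lossless. For radial activations, they also proved that gradient descent on the compressed network matches projected gradient descent on the original. We derive both theorems from one move, which slides a matrix through a single vertex. Repeating the move gives the compression theorem, and differentiating the compression theorem once gives the training theorem. The two identities of the training theorem, previously proved by separate arguments, are instances of one formula. That formula holds for all rescaling activations, radial or not.
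\end{abstract}

\maketitle

\parskip=8pt
\parindent=0pt

\section{Introduction}

A neural network is often wider than the function it computes requires. For \emph{rescaling} activations, which multiply each feature vector by a scalar, some of the excess can be removed by linear algebra alone. Ganev and Walters \cite{GW} established this for every feedforward architecture, described as an acyclic quiver. They prove two theorems. The \emph{compression theorem} \cite[Theorem 4.1]{GW} says that a sequence of QR decompositions narrows the network without changing its feedforward function. The \emph{training theorem} \cite[Theorem 5.1]{GW} concerns radial activations and consists of two identities: gradient descent commutes with the orthogonal change of basis found by the algorithm, and in the new basis projected gradient descent follows the training of the narrow network.

Our approach starts from the fact that scalars commute with matrices. Because of it, a common left factor of the weights entering a vertex can be moved onto the weights leaving that vertex. Doing so at each hidden vertex in turn shows that two tuples of weights $\bW$ and $\bV$, with matching activations, compute the same function whenever
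\[
\bW\bB=\bB\bV,
\]
where $\bB$ lists the factors that were moved. The QR algorithm is one way to solve this equation.

For fixed $\bB$, the equation is \emph{linear} in the pair $(\bW,\bV)$. The two loss functions therefore agree along a whole vector space of pairs, and we may differentiate. This gives a formula relating the two training trajectories. When $\bB$ consists of orthogonal matrices, the formula is the first identity of the training theorem. When $\bB$ consists of coordinate inclusions, it is the second.

In summary, this paper provides:
\begin{enumerate}
\item a proof of the compression theorem by a move at one vertex (Theorem \ref{thm:comp});
\item a proof of both identities of the training theorem by one use of the chain rule (Theorem \ref{thm:train} and Corollary \ref{cor:GW});
\item as a by-product, a training theorem for non-radial rescaling activations (Remark \ref{rmk:nonradial}).
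\end{enumerate}

\paragraph{\bf Terminology} An \emph{isometry} is a real matrix $B$, possibly rectangular, with $B^\top B=\id$. Gradients and orthogonal projections refer to the inner product $\langle \bH,\bK\rangle=\sum_e \operatorname{tr}(H_e^\top K_e)$ on tuples of matrices.

\section{Related work}

\paragraph{\bf Earlier proofs.}
The two theorems were proved for sequential radial networks by Ganev, van Laarhoven and Walters \cite{GLW}, and for quivers, along the same lines, in \cite{GW}. We know of no other proofs. In \cite{GW}, the compression theorem rests on an induction comparing the hidden features of the two networks. A second route, through subnetworks, is sketched in Propositions A.2 and A.3 there. The training theorem is then proved independently. Its first identity uses the orthogonal invariance of the feedforward function and an equivariance result quoted from \cite{GLW}. Its second uses an interpolating space, four maps to and from that space, and Lemmas B.1--B.3, the last of which takes two more inductions over the vertices.

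That argument compares feedforward functions four times and has two separate gradient computations. Ours has one comparison and one gradient computation, and quotes nothing beyond the existence of QR decompositions. For the compression theorem alone the saving is modest, since the known proof is already short. Most of the saving is in the training theorem.

Several ingredients have counterparts in \cite{GW}. The equation $\bW\bB=\bB\bV$ is the usual definition of a morphism of quiver representations, and the statement of our Theorem \ref{thm:comp} is a case of their Proposition A.2. For coordinate inclusions, our space $\cU_\bB$ is their interpolating space, and our gradient formula is their Lemma B.3(3). Our contribution is the local proof of Theorem \ref{thm:comp}, and the observation that its derivative contains the whole training theorem.

\paragraph{\bf Parameter space symmetries.}
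Moving an invertible matrix across an activation is a standard source of symmetries \cite{AJ,ZGWYD}. Bird \cite{Bird} does this with the orthogonal factors of a singular value decomposition. We use the same move with rectangular matrices. Performing it vertex by vertex resembles the QR sweep that brings a matrix product state to canonical form \cite{Sch}.

\paragraph{\bf Compression during training.}
For deep linear networks, Yi and You \cite[Section 3.4]{YY} transport gradient steps along isometries whose images contain both the columns of the incoming weights and the rows of the outgoing weights. No projection is needed in that setting. Here the activations are nonlinear, and only the incoming weights constrain the isometries.

\section{Quiver neural networks}

We recall the definitions of \cite{GW}. Let $\quiver=(I,E)$ be a finite acyclic directed graph, in which the edge $e$ runs from $s(e)$ to $t(e)$. Parallel edges are allowed. Vertices other than sources and sinks are \emph{hidden}. A \emph{$\quiver$-neural network} $(\bd,\bW,\brho)$ has a width $d_i$ at each vertex, an activation $\rho_i:\R^{d_i}\to\R^{d_i}$ at each non-source vertex, and weights
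\[
\bW=(W_e)_{e\in E}\ \in\ \Par(\bd)=\bigoplus_{e\in E}\R^{d_{t(e)}\times d_{s(e)}}.
\]
An input $x$ prescribes a feature $F_i\in\R^{d_i}$ at each source, except for a \emph{bias} source of width one, where $F_i=1$. The other features are computed in a topological order by
\begin{equation}\label{eq:forward}
F_i=\rho_i\Big(\sum_{t(e)=i}W_eF_{s(e)}\Big).
\end{equation}
The \emph{feedforward function} $F_{(\bd,\bW,\brho)}$ sends $x$ to the tuple of features at the sinks. The further connectivity conditions imposed on $\quiver$ in \cite{GW} will not be needed.

A tuple of matrices indexed by vertices multiplies a tuple indexed by edges, when the sizes match, according to
\[
(\bW\bB)_e=W_eB_{s(e)},\qquad (\bB\bV)_e=B_{t(e)}V_e.
\]
Tuples indexed by vertices are multiplied and transposed vertex by vertex. All these products are associative.

\section{Rescaling activations and QR model compression}

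This section states the compression theorem. It is proved in Appendix \ref{app:comp}.

\subsection{Rescaling activations and frames}\label{sec:frames}

An activation on $\R^d$ is \emph{rescaling} if $\rho(v)=\lambda(v)v$ for some function $\lambda:\R^d\to\R$, and \emph{radial} if $\lambda(v)$ depends only on $|v|$. From now on all activations are rescaling. For a $d\times n$ matrix $B$, define a rescaling activation on $\R^n$ by $\rho^B(z)=\lambda(Bz)z$. Since $\lambda(Bz)$ is a scalar,
\begin{equation}\label{eq:slide}
\rho(Bz)=B\rho^B(z).
\end{equation}
If $B$ is an isometry, this gives $\rho^B=B^\top\circ\rho\circ B$. If in addition $\rho$ is radial, then $\rho^B$ rescales by the same function of the norm as $\rho$, because $|Bz|=|z|$.

A \emph{frame} of widths $\bn$ is a tuple $\bB$ of isometries $B_i\in\R^{d_i\times n_i}$, with $n_i=d_i$ and $B_i=\id$ at sources and sinks. We write $\brho^\bB=(\rho_i^{B_i})_i$.

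\subsection{The QR algorithm}

The \emph{reduced widths} are $d\red_i=d_i$ at sources and sinks, and
\[
d\red_i=\min\Big(d_i,\sum_{t(e)=i}d\red_{s(e)}\Big)
\]
at hidden vertices. Let $J_i:\R^{d\red_i}\to\R^{d_i}$ be the inclusion of the first coordinates. Algorithm 1 of \cite{GW} takes $Q_i=\id$ at sources and sinks, and treats the non-source vertices $i$ in a topological order as follows.
\begin{enumerate}
\item Place the matrices $W_eQ_{s(e)}J_{s(e)}$ with $t(e)=i$ side by side to form $M_i$.
\item If $i$ is hidden, compute a complete QR decomposition $M_i=Q_iJ_iR_i$, with $Q_i\in O(d_i)$. (The triangular factor vanishes below row $d\red_i$, so it has the form $J_iR_i$.) If $i$ is a sink, put $R_i=M_i$.
\item Let $W\red_e$ be the block of columns of $R_i$ that belongs to $e$, and let $\tau_i=(Q_iJ_i)^\top\circ\rho_i\circ Q_iJ_i$.
\end{enumerate}
The output is the network $(\bd\red,\bW\red,\btau)$ together with $\bQ$. The tuples $\bQ$, $\bJ$ and $\bA=\bQ\bJ$ are all frames. Read block by block, steps (2) and (3) say that
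\begin{equation}\label{eq:QR}
\bW\bA=\bA\bW\red,\qquad \btau=\brho^\bA.
\end{equation}

\subsection{Model compression}

\begin{theorem}\label{thm:comp}
Let $\bB$ be a frame of widths $\bn$, and let $\bW\in\Par(\bd)$ and $\bV\in\Par(\bn)$ satisfy $\bW\bB=\bB\bV$. Then
\[
F_{(\bd,\bW,\brho)}=F_{(\bn,\bV,\brho^\bB)}.
\]
In particular, by \eqref{eq:QR}, the QR algorithm preserves the feedforward function.
\end{theorem}

The last sentence is \cite[Theorem 4.1]{GW}. The idea of the proof is to use \eqref{eq:slide} to push each $B_i$ from the incoming side of its vertex to the outgoing side.

\section{Projected gradient descent}

This section states one formula for training and its two special cases. Proofs are in Appendix \ref{app:train}.

\subsection{Gradient descent maps}

Fix activations $\brho$, training data $(x_j,y_j)$, a cost function $\mathcal C$, and a learning rate $\eta>0$. The loss and the gradient descent map on $\Par(\bd)$ are
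\[
\Loss(\bW)=\sum_j\mathcal C\big(F_{(\bd,\bW,\brho)}(x_j),y_j\big),\qquad
\gamma(\bW)=\bW-\eta\nabla_\bW\Loss.
\]
For a frame $\bB$ of widths $\bn$, define $\Loss_\bB$ and $\gamma_\bB$ on $\Par(\bn)$ in the same way, using the activations $\brho^\bB$. Let $P_\bB$ be the orthogonal projection of $\Par(\bd)$ onto the subspace
\[
\cU_\bB=\{\bH\in\Par(\bd)\ :\ \bH\bB=\bB\bK\text{ for some }\bK\in\Par(\bn)\}.
\]
Thus $\bH\in\cU_\bB$ exactly when each $H_e$ maps the image of $B_{s(e)}$ into the image of $B_{t(e)}$.

We assume no regularity of the activations or the cost. A gradient step is defined at the points where the loss is differentiable. Each identity in this section asserts that if its left side is defined, then so is its right side, and the two are equal.

\begin{theorem}\label{thm:train}
Let $\bB$ be a frame and suppose $\bW\bB=\bB\bV$. Then, for every $k\ge0$,
\[
(P_\bB\circ\gamma)^k(\bW)=\bW+\bB\big(\gamma_\bB^k(\bV)-\bV\big)\bB^\top.
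\]
\end{theorem}

\subsection{Radial neural networks}

We now pass to the notation of \cite{GW}. Let $\bQ$ and $\bW\red$ be produced from $\bW$ by the QR algorithm. Write $\bQ\cdot\bH=\bQ\bH\bQ^\top$ and $\bT=\bQ^\top\bW\bQ$. The map $\iota(\bK)=\bJ\bK\bJ^\top$ embeds $\Par(\bd\red)$ in $\Par(\bd)$ by padding with zeros. Let $\Proj$ set to zero the lower left block of size $(d_{t(e)}-d\red_{t(e)})\times d\red_{s(e)}$ on each edge $e$, and put $\gamma_{\mathrm{proj}}=\Proj\circ\gamma$. Finally, let $\gamma_{\mathrm{red}}=\gamma_\bA$ be gradient descent for the compressed network.

For radial activations, Section \ref{sec:frames} gives $\brho^\bQ=\brho$ and $\btau=\brho^\bA=\brho^\bJ$. So the compressed activations are the restrictions of the original ones, as in \cite[Proposition 4.2]{GW}, and
\begin{equation}\label{eq:radial}
\gamma_\bQ=\gamma,\qquad \gamma_\bJ=\gamma_{\mathrm{red}}.
\end{equation}
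The cases $\bB=\bQ$ and $\bB=\bJ$ of Theorem \ref{thm:train} then read as follows.

\begin{cor}[{\cite[Theorem 5.1]{GW}}]\label{cor:GW}
If the activations are radial, then for every $k\ge 0$,
\[
\gamma^k(\bW)=\bQ\cdot\gamma^k(\bT),\qquad
\gamma_{\mathrm{proj}}^k(\bT)=\iota\big(\gamma_{\mathrm{red}}^k(\bW\red)\big)+\bT-\iota(\bW\red).
\]
\end{cor}

\begin{rmk}\label{rmk:nonradial}
Radiality is used only in \eqref{eq:radial}. For arbitrary rescaling activations, Theorem \ref{thm:train} and \eqref{eq:QR} give
\[
(P_\bA\circ\gamma)^k(\bW)=\bW+\bA\big(\gamma_{\mathrm{red}}^k(\bW\red)-\bW\red\big)\bA^\top.
\]
Training the compressed network is therefore always a projected gradient descent on the original network, written in its original basis.
\end{rmk}

\section{An example}

We illustrate Remark \ref{rmk:nonradial} by hand. Take a path with widths $1,2,1$, and attach the bias to the output only. Use the non-radial activation $\rho(v)=v_1v$ at the hidden vertex and the identity at the output. On the input $1$, the network with weights $w\in\R^{2\times1}$, $u\in\R^{1\times2}$ and bias $b$ returns $w_1\,uw+b$.

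Let $w=(3,4)^\top$, $u=(1,0)$ and $b=0$, so that the output is $9$. With target $8$ and half the squared error as cost, the gradients in $w$, $u$, $b$ are $(6,0)^\top$, $(9,12)$ and $1$.

The QR algorithm, with positive diagonal, gives $A=\frac15(3,4)^\top$ at the hidden vertex, $w\red=5$, $u\red=\frac35$, and $\tau(z)=\frac35z^2$. The output is again $9$, and the three gradients are $\frac{18}5$, $15$ and $1$. As predicted, $\frac{18}5A$ is the orthogonal projection of $(6,0)^\top$ onto the line through $A$, and $15A^\top=(9,12)$. Since $(6,0)^\top$ is not on that line, the projection cannot be omitted from Theorem \ref{thm:train}.

\section{Conclusions}

Lossless compression, invariance under orthogonal changes of basis, and the irrelevance of the extra blocks of block triangular weights are one statement, applied to the frames $\bQ\bJ$, $\bQ$ and $\bJ$. The training theorem is the derivative of that statement. The QR decomposition enters only through \eqref{eq:QR}, so Theorems \ref{thm:comp} and \ref{thm:train} apply equally to other ways of finding a frame, such as the rank-sensitive algorithm of \cite[Appendix A.2]{GW}.

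\begin{thebibliography}{ZGW+22}

\bibitem[AJ20]{AJ} M.~A. Armenta and P.-M. Jodoin, \emph{The representation theory of neural networks}, arXiv:2007.12213 (2020).

\bibitem[Bir26]{Bird} G. Bird, \emph{Isotropic activation functions enable deindividuated neurons and adaptive topologies}, arXiv:2602.23405 (2026).

\bibitem[GLW21]{GLW} I. Ganev, T. van Laarhoven, and R. Walters, \emph{Universal approximation and model compression for radial neural networks}, arXiv:2107.02550 (2021).

\bibitem[GW22]{GW} I. Ganev and R. Walters, \emph{Quiver neural networks}, arXiv:2207.12773 (2022).

\bibitem[Sch11]{Sch} U. Schollw\"ock, \emph{The density-matrix renormalization group in the age of matrix product states}, Ann. Physics \textbf{326} (2011), 96--192.

\bibitem[YY26]{YY} J. Yi and L. You, \emph{Lost in discretization: which conservation laws survive gradient steps?}, arXiv:2612.47272 (2026).

\bibitem[ZGW+22]{ZGWYD} B. Zhao, I. Ganev, R. Walters, R. Yu, and N. Dehmamy, \emph{Symmetries, flat minima, and the conserved quantities of gradient flow}, arXiv:2210.17216 (2022).

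\end{thebibliography}

\appendix

\section{Model compression}\label{app:comp}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
Consider any network in which a hidden vertex $i$ has activation $\rho_i$ and each edge $e$ entering $i$ carries the matrix $B_iV_e$. If an edge leaving $i$ carries the matrix $X$, then by \eqref{eq:slide} the vector that it delivers to its target is
\[
X\,\rho_i\Big(\sum_{t(e)=i}B_iV_eF_{s(e)}\Big)=(XB_i)\,\rho_i^{B_i}\Big(\sum_{t(e)=i}V_eF_{s(e)}\Big).
\]
In \eqref{eq:forward}, the other vertices depend on $i$ only through these delivered vectors. So the feedforward function is unchanged if we \emph{slide $B_i$ through $i$}: delete the factor $B_i$ from the incoming edges, multiply the outgoing matrices by $B_i$ on the right, and give $i$ the width $n_i$ and the activation $\rho_i^{B_i}$.

Starting from $(\bd,\bW,\brho)$, slide at the hidden vertices in a topological order. Each edge $e$ is altered first at $s(e)$ and then at $t(e)$:
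\[
W_e\ \longmapsto\ W_eB_{s(e)}=B_{t(e)}V_e\ \longmapsto\ V_e.
\]
At an endpoint that is not hidden, the factor is the identity and the corresponding arrow does nothing. The middle equality is our hypothesis, and it shows that each slide is available when its turn comes. The final network is $(\bn,\bV,\brho^\bB)$.
\end{proof}

\section{Projected gradient descent}\label{app:train}

\begin{proof}[Proof of Theorem \ref{thm:train}]
If $\bH\bB=\bB\bK$, then $\bK=\bB^\top\bH\bB$ and $(\bW+\bH)\bB=\bB(\bV+\bK)$. Theorem \ref{thm:comp} therefore gives
\begin{equation}\label{eq:loss}
\Loss(\bW+\bH)=\Loss_\bB(\bV+\bB^\top\bH\bB)\qquad\text{for all }\bH\in\cU_\bB.
\end{equation}
Every tuple $\bB\bK\bB^\top$ lies in $\cU_\bB$, since $(\bB\bK\bB^\top)\bB=\bB\bK$. In particular $\Loss_\bB(\bV+\bK)=\Loss(\bW+\bB\bK\bB^\top)$ for all $\bK$. So if $\Loss$ is differentiable at $\bW$, then $\Loss_\bB$ is differentiable at $\bV$, with gradient $\bG$, say. Differentiating \eqref{eq:loss} at $\bH=0$ gives
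\[
\langle\nabla_\bW\Loss,\bH\rangle=\langle\bG,\bB^\top\bH\bB\rangle=\langle\bB\bG\bB^\top,\bH\rangle\qquad\text{for all }\bH\in\cU_\bB.
\]
As $\bB\bG\bB^\top\in\cU_\bB$, this says that $P_\bB(\nabla_\bW\Loss)=\bB\bG\bB^\top$. Also $\bW\in\cU_\bB$, so one step of $P_\bB\circ\gamma$ and one step of $\gamma_\bB$ lead to
\[
\bW'=\bW-\eta\,\bB\bG\bB^\top,\qquad \bV'=\bV-\eta\,\bG.
\]
Then $\bW'\bB=\bB\bV'$, so the argument applies again to the new pair. Summing $\bW'-\bW=\bB(\bV'-\bV)\bB^\top$ over $k$ steps proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:GW}]
For the frame $\bQ$ we have $\bW\bQ=\bQ\bT$. The $Q_i$ are invertible, so $\cU_\bQ=\Par(\bd)$ and $P_\bQ$ is the identity. By Theorem \ref{thm:train} and \eqref{eq:radial},
\[
\gamma^k(\bW)=\bW+\bQ\cdot\big(\gamma^k(\bT)-\bT\big)=\bQ\cdot\gamma^k(\bT).
\]
For the frame $\bJ$, multiplying the first equation of \eqref{eq:QR} by $\bQ^\top$ on the left gives $\bT\bJ=\bJ\bW\red$. The space $\cU_\bJ$ consists of the tuples whose lower left blocks vanish, so $P_\bJ=\Proj$. By Theorem \ref{thm:train} and \eqref{eq:radial},
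\[
\gamma_{\mathrm{proj}}^k(\bT)=\bT+\iota\big(\gamma_{\mathrm{red}}^k(\bW\red)-\bW\red\big).\qedhere
\]
\end{proof}

\end{document}
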